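\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hT}{\widehat{\Theta}_n}
\newcommand{\hS}{\widehat{\Sigma}_n}

\begin{document}

\begin{frontmatter}

\title{A short proof of consistency for the weighted graphical lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted versions of the graphical lasso are used to estimate networks with known structural features, such as hubs. McGillivray, Khalili and Stephens obtained the Frobenius rate $\{(p+q)(\log p)/n\}^{1/2}$ for these estimators, with $p$ nodes, $q$ edges and possibly random weights. Existing proofs of this rate expand the log-determinant to second order near the true precision matrix, and then show separately that the estimator is near it. We give a proof that needs neither step. The optimality conditions and one matrix identity yield a linear inequality for the error, which we solve. The same two facts give sparsistency. We assume, as the original proof does, that the penalty on the non-edges dominates the noise. Two examples show that this cannot be weakened to an order condition with an arbitrary constant, which is how the original statements are printed.
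\end{abstract}

\end{frontmatter}

\section{Introduction}

The graphical lasso \cite{YL,FHT} estimates a sparse Gaussian graphical model by adding an $L_1$-penalty on the precision matrix to the negative log-likelihood. Giving each entry its own weight can reduce bias \cite{FFW} and can express knowledge about the network. McGillivray, Khalili and Stephens \cite{MKS} designed such weights for networks with hubs. Their main theorem concerns general, possibly random, weights, and bounds the Frobenius error by $O_p[\{(p_n+q_n)(\log p_n)/n\}^{1/2}]$. A companion theorem says that the zero entries are estimated as zero.

For equal weights this rate is due to Rothman et al.\ \cite{RBLZ}. The proofs that we know share two components. The first is a Taylor or mean value expansion of the log-determinant, whose Hessian is bounded on a ball around the true matrix. The second is a localization argument, needed because the estimator is not known to lie in the ball. In \cite{RBLZ,LF,MKS} the objective is examined on the boundary of a neighbourhood of the truth. In \cite[Chapter 11]{Wai} this work is done by the general theorem on restricted strong convexity of \cite{NRWY}. In \cite{LW,RH} large errors form a separate case, which is excluded by contradiction. In \cite{JvdG,STLZ} the estimator is replaced by a point on the segment joining it to the truth. The closest of these arguments to ours is that of Sun et al.\ \cite{STLZ}, which also allows weights and uses the optimality conditions. It needs a local curvature lemma, the auxiliary point, and a further lemma comparing Bregman divergences along the segment.

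In this paper we remove both components. Let $\Delta=\hT-\Theta_0$ be the error and let $D=\Theta_0^{-1}-\hT^{-1}$. The deterministic part of the proof is the chain
\[
\frac{\|\Delta\|_F^2}{\|\Theta_0\|\,(\|\Theta_0\|+\|\Delta\|_F)}\;\le\;\tr(D\Delta)\;\le\;\delta\,\|\Delta\|_F ,
\]
where $\delta$ measures the noise and the penalty on the support of $\Theta_0$. The left inequality comes from the identity $\Delta=\hT D\Theta_0$ and holds however large the error is. The right one is read off the optimality conditions entry by entry. Cancelling $\|\Delta\|_F$ leaves a linear inequality.

Both inequalities have precedents. The left one is a Frobenius-norm analogue of the gradient inequality for self-concordant functions \cite[Theorem 4.1.7]{Nes}, and Lemma~\ref{lem:det} below is analogous to the bound on the distance to an optimum in terms of the Newton decrement. See \cite{TKC} for penalized problems and \cite{Bach} for a statistical use of that theory. The trace $\tr(D\Delta)$ is a multiple of the symmetrized Stein loss, which \cite{SGJ} bound through optimality conditions for a sign-constrained estimator. Optimality conditions also underlie the stability bounds for the graphical lasso in \cite[Theorem 4.2]{CXZ} and, together with a weighted Cauchy--Schwarz inequality, in \cite[Lemma D.1]{LKA}. The constants there are of order $p_n^2/\lambda_n^2$, which is too large for the present purpose. Our contribution is to show that the elementary chain above proves the whole consistency theorem. No result from these works is assumed.

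Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:wgl} describes the estimator. Section~\ref{sec:theory} states the results and compares their hypotheses with those of \cite{MKS}. Section~\ref{sec:ex} shows that the hypotheses printed there are insufficient if their implied constants are arbitrary. Section~\ref{sec:concl} concludes, and the Appendix contains the proofs.

\section{Problem Setup}\label{sec:setup}

We observe independent vectors ${\bf X}_1,\dots,{\bf X}_n$ from the $N({\bf 0},\Sigma_0)$ distribution in dimension $p_n\to\infty$. The target is $\Theta_0=\Sigma_0^{-1}=(\theta^0_{ij})$. With $S_n=(s_{ij})=n^{-1}\sum_k{\bf X}_k{\bf X}_k^\top$, the log-likelihood is an increasing affine function of
\[
\ell_n(\Theta)=\log\det\Theta-\tr(S_n\Theta).
\]
Let $T$ be the set of pairs $i<j$ with $\theta^0_{ij}\ne0$, let $T^c$ be the set of the other pairs $i<j$, and let $q_n=|T|$. We write
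\[
E=(e_{ij})=S_n-\Sigma_0,\qquad \varepsilon_n=\max_{i,j}|e_{ij}|,\qquad
a_n=\Big(\frac{\log p_n}{n}\Big)^{1/2},\qquad r_n=(p_n+q_n)^{1/2}a_n .
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. They satisfy $\|M\|\le\|M\|_F$ and $\|LMN\|_F\le\|L\|\,\|M\|_F\|N\|$. Extreme eigenvalues are denoted by $\phi_{\min}$ and $\phi_{\max}$.

\section{Weighted Graphical Lasso}\label{sec:wgl}

Take $\lambda_n>0$ and weights $w_{ij}=w_{ji}\in[0,\infty]$ with $w_{ii}=0$. They may depend on the data in any way. With the convention $\infty\cdot0=0$, the estimator is
\begin{equation}\label{eq:est}
\hT=(\hat\theta_{ij})=\operatorname*{arg\,max}_{\Theta\succ0}\Big\{\ell_n(\Theta)-\lambda_n\sum_{i<j}w_{ij}|\theta_{ij}|\Big\}.
\end{equation}
Since the trace counts each pair twice, we put $\rho_{ij}=\lambda_nw_{ij}/2$, so that the penalty is $\sum_{i,j}\rho_{ij}|\theta_{ij}|$.

In all our asymptotic results $p_n/n\to0$, so we may assume that $S_n\succ0$. The objective is then at most $\sum_k\{\log\phi_k-\phi_{\min}(S_n)\phi_k\}$, where the $\phi_k$ are the eigenvalues of $\Theta$. This tends to $-\infty$ when any $\phi_k$ tends to $0$ or $\infty$. The objective is also upper semicontinuous, finite at the identity, and strictly concave where finite. Hence $\hT$ exists and is unique.

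Let $\hS=(\hat\sigma_{ij})=\hT^{-1}$. The gradient of $\ell_n$ at $\hT$ is $Z=(z_{ij})=\hS-S_n$. Varying one coordinate $\theta_{ij}=\theta_{ji}$ at a time gives the usual optimality conditions
\begin{equation}\label{eq:kkt}
|z_{ij}|\le\rho_{ij},\qquad z_{ij}\hat\theta_{ij}=\rho_{ij}|\hat\theta_{ij}|\qquad\text{for all }i,j .
\end{equation}
If $\rho_{ij}=\infty$, then $\hat\theta_{ij}=0$ and both are trivial. By concavity these conditions are also sufficient.

The hubs weighted graphical lasso of \cite{MKS} starts from an initial estimator $\widetilde\Theta_n=(\tilde\theta_{ij})$ and constants $\gamma_1,\gamma_2>0$. For $i\ne j$ it uses
\begin{equation}\label{eq:hub}
w_{ij}=|\tilde\theta_{ij}|^{-\gamma_1}\Big(\sum_{k\ne i}|\tilde\theta_{ik}|\;\sum_{k\ne j}|\tilde\theta_{jk}|\Big)^{-\gamma_2},
\end{equation}
which is infinite when $\tilde\theta_{ij}=0$.

\section{Theoretical Properties}\label{sec:theory}

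The following two conditions are assumed in \cite{MKS}. We need the second only for the particular weights \eqref{eq:hub}.

\medskip
\noindent\emph{Condition 1:} $\tau_1\le\phi_{\min}(\Theta_0)\le\phi_{\max}(\Theta_0)\le\tau_2$, where $\tau_1,\tau_2\in(0,\infty)$ do not depend on $n$.

\noindent\emph{Condition 2:} $|\theta^0_{ij}|\ge\tau_3$ on $T$, where $\tau_3>0$ does not depend on $n$.

\medskip
\noindent Put $\overline w_n=\max_Tw_{ij}$ and $\underline w_n=\min_{T^c}w_{ij}$. Let $m_n$ be the number of pairs in $T^c$ with $\rho_{ij}<|e_{ij}|$.

\begin{theorem}\label{thm:cons}
(Consistency) Assume Condition 1, $r_n\to0$, $\lambda_n\overline w_n=O_p(a_n)$, and
\begin{equation}\label{eq:dom}
P\big(\rho_{ij}\ge|e_{ij}|\text{ for all }(i,j)\in T^c\big)\to1 .
\end{equation}
For \eqref{eq:dom} it suffices that $P(\lambda_n\underline w_n\ge10a_n/\tau_1)\to1$. Then
\begin{equation}\label{eq:rate}
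\|\hT-\Theta_0\|_F=O_p\bigg[\Big\{\frac{(p_n+q_n)\log p_n}{n}\Big\}^{1/2}\bigg].
\end{equation}
The conclusion remains true if \eqref{eq:dom} is weakened to $m_n=O_p(p_n+q_n)$.
\end{theorem}

This is Theorem 1 of \cite{MKS}, with the lower bound on the penalty made precise. That bound is printed there as $a_n/\underline w_n=O_p(\lambda_n)$. The original proof uses it to assert that the penalty on every non-edge is at least $C_1a_n$, where $C_1a_n$ bounds $\max_{i\ne j}|e_{ij}|$ with probability tending to one. This assertion implies \eqref{eq:dom}, so Theorem~\ref{thm:cons} covers every case that the original proof covers. It includes the case singled out in \cite{MKS}, in which $\lambda_n$ is any positive multiple of $a_n$, $\overline w_n=O_p(1)$ and $\underline w_n\to\infty$ in probability. If the implied constant in the printed condition is allowed to be arbitrary, the statement is false (Example 1).

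We turn to the recovery of the zero entries.

\begin{theorem}\label{thm:spars}
(Sparsistency) In addition to the hypotheses of Theorem~\ref{thm:cons}, suppose that for some constant $C>\tau_1^{-2}$,
\begin{equation}\label{eq:dom2}
P\big(\rho_{ij}>|e_{ij}|+C\|\hT-\Theta_0\|\text{ for all }(i,j)\in T^c\big)\to1 .
\end{equation}
Then $P(\hat\theta_{ij}=0\text{ for all }(i,j)\in T^c)\to1$. Condition \eqref{eq:dom2} holds if $\|\hT-\Theta_0\|^2=O_p(\eta_n)$, $\eta_n/\underline w_n^2=o_p(\lambda_n^2)$, and $P(\lambda_n\underline w_n\ge Ka_n)\to1$ for some $K>10/\tau_1$.
\end{theorem}

The comparison with Theorem 2 of \cite{MKS} is similar. The printed condition is $\eta_n/\underline w_n^2=O_p(\lambda_n^2)$, while the proof needs the penalty to exceed the gradient bound in \eqref{eq:dom2}. The order condition alone is insufficient (Example 2). Our proof of Theorem~\ref{thm:spars} is the gradient argument of Lam and Fan \cite{LF}, applied at the maximizer only.

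For the hubs weights, the last sentence of Theorem~\ref{thm:cons} removes the need for any lower bound on $\lambda_n$.

\begin{proposition}\label{prop:hub}
Assume Conditions 1 and 2 and $r_n\to0$. Let $\widetilde\Theta_n$ be the graphical lasso, that is, \eqref{eq:est} with unit off-diagonal weights, with tuning parameter $Ka_n$ for a constant $K>10/\tau_1$. Then the estimator with weights \eqref{eq:hub} satisfies \eqref{eq:rate} for all $\gamma_1,\gamma_2>0$ and every positive sequence $\lambda_n=O(a_n)$.
\end{proposition}

With this initial estimator, we obtain the consistency assertions in both cases of Proposition 1 of \cite{MKS} at once. We do not revisit its sparsistency assertions.

\medskip
\noindent{\bf Remark 1:} Under \eqref{eq:dom} the proof gives a slightly better rate. With probability tending to one, the quantity $\delta$ of Lemma~\ref{lem:det} satisfies $\delta^2\le\sum_ie_{ii}^2+2q_n(\varepsilon_n+\lambda_n\overline w_n/2)^2$. Each $e_{ii}^2$ has mean at most $2/(n\tau_1^2)$. So $r_n$ can be replaced by $\{(p_n+q_n\log p_n)/n\}^{1/2}$ in both the hypothesis and the conclusion.

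\section{Two Examples}\label{sec:ex}

These examples explain the form of the hypotheses and are not used in the proofs. In both, $p_n\to\infty$, $p_n(\log p_n)/n\to0$ and $\Sigma_0=\operatorname{diag}(B,I_{p_n-3})$, where $B=(2^{-|i-j|})_{i,j\le3}$. Then $T=\{(1,2),(2,3)\}$ and $\theta^0_{12}=\theta^0_{23}=-2/3$, and Conditions 1 and 2 hold.

\medskip
\noindent{\bf Example 1:} Take unit off-diagonal weights and $\lambda_n=a_n$. The order conditions printed in Theorem 1 of \cite{MKS} hold. We show that \eqref{eq:rate} fails.

For $i\ge4$, let $N_i$ count the indices $j\ge4$, $j\ne i$, with $|s_{ij}|\ge a_n$. Given the observations of variable $i$, these $s_{ij}$ are independent $N(0,s_{ii}/n)$. On the event $s_{ii}\ge2/3$, whose probability tends to one, $N_i$ is therefore conditionally binomial with mean at least
\[
(p_n-4)\,P\big\{|N(0,1)|\ge(\tfrac32\log p_n)^{1/2}\big\}=p_n^{1/4+o(1)} .
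\]
By Chebyshev's inequality $P(N_i<p_n^{1/5})\to0$, and this probability is the same for all $i\ge4$. By Markov's inequality, with probability tending to one at least half of the $N_i$ are at least $p_n^{1/5}$. Each pair counted has true covariance zero, while $|\hat\sigma_{ij}|\ge a_n/2$ by \eqref{eq:kkt}. Hence, with probability tending to one,
\[
\|\hS-\Sigma_0\|_F^2\ge(p_n-3)\,p_n^{1/5}a_n^2/8 .
\]
But \eqref{eq:rate} and inequality \eqref{eq:inv} of the Appendix would make the left side $O_p(p_na_n^2)$.

\medskip
\noindent{\bf Example 2:} Take $w_{12}=w_{23}=2$, give the other pairs weight one, and let $\lambda_n=Ka_n$ for any constant $K\ge10/\tau_1$. Theorem~\ref{thm:cons} applies. We show that the conditions printed in Theorem 2 of \cite{MKS} hold, and yet $P(\hat\theta_{13}=0)\to0$. The mechanism is the one found in \cite{Mei} for equal weights.

By Lemma~\ref{lem:tail}, with probability tending to one $|s_{ij}|\le\rho_{ij}$ whenever $i<j$ and $j\ge4$. As in \cite{WFS}, conditions \eqref{eq:kkt} are then met by the block-diagonal matrix formed from the solution for the first three variables and the entries $1/s_{ii}$, $i\ge4$. So this matrix is $\hT$. Lemma~\ref{lem:det} for the first block and Lemma~\ref{lem:tail} give $\|\hT-\Theta_0\|=O_p(a_n)$. The printed conditions thus hold with $\eta_n=a_n^2$.

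With probability tending to one, $\hat\theta_{12}$ and $\hat\theta_{23}$ are negative. Then \eqref{eq:kkt} gives $\hat\sigma_{12}=s_{12}-\lambda_n$, $\hat\sigma_{23}=s_{23}-\lambda_n$ and $\hat\sigma_{22}=s_{22}$. If $\hat\theta_{13}=0$, the cofactor formula gives $\hat\sigma_{13}=\hat\sigma_{12}\hat\sigma_{23}/\hat\sigma_{22}$. Since $e_{ij}=O_p(n^{-1/2})=o_p(\lambda_n)$ for $i,j\le3$, the entry $z_{13}$ would equal
\[
(s_{12}-\lambda_n)(s_{23}-\lambda_n)/s_{22}-s_{13}=-\lambda_n+o_p(\lambda_n).
\]
With probability tending to one this violates $|z_{13}|\le\lambda_n/2$.

\section{Conclusions}\label{sec:concl}

The Frobenius rate of the weighted graphical lasso follows from its optimality conditions, the formula for a difference of inverses, and a chi-squared tail bound. Localization is unnecessary because the unknown norm $\|\hT\|$ enters the error bound only to the first power and can be absorbed. The error bound is deterministic, so random, zero and infinite weights need no separate argument.

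\section*{Appendix}

Throughout, Condition 1 is in force, $\Delta=\hT-\Theta_0$ and $D=\Sigma_0-\hS$. From the definitions,
\begin{equation}\label{eq:id}
D=-(E+Z),\qquad \Delta=\hT D\,\Theta_0 .
\end{equation}

\begin{lemma}\label{lem:det}
Let $A$ be the set of ordered pairs $(i,j)$ with $\theta^0_{ij}\ne0$ or $\rho_{ij}<|e_{ij}|$, and let $\delta=\{\sum_A(|e_{ij}|+\rho_{ij})^2\}^{1/2}$. If $\tau_2\delta<1$, then
\[
\|\Delta\|_F\le\frac{\tau_2^2\,\delta}{1-\tau_2\delta}.
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:det}:}
We use \eqref{eq:kkt} and \eqref{eq:id}. Outside $A$ we have $\Delta_{ij}=\hat\theta_{ij}$, and so $D_{ij}\Delta_{ij}=-e_{ij}\hat\theta_{ij}-\rho_{ij}|\hat\theta_{ij}|\le0$. On $A$ we have $|D_{ij}|\le|e_{ij}|+\rho_{ij}$. By the Cauchy--Schwarz inequality,
\[
\tr(D\Delta)\le\delta\,\|\Delta\|_F .
\]
Put $M=\hT^{1/2}D\,\Theta_0^{1/2}$. Then $\Delta=\hT^{1/2}M\,\Theta_0^{1/2}$ and $\|M\|_F^2=\tr(D\hT D\,\Theta_0)=\tr(D\Delta)$. Therefore
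\[
\|\Delta\|_F^2\le\|\hT\|\,\|\Theta_0\|\,\tr(D\Delta)\le(\tau_2+\|\Delta\|_F)\,\tau_2\,\delta\,\|\Delta\|_F .
\]
If $\Delta\ne0$, divide by $\|\Delta\|_F$ and rearrange. $\blacksquare$

\medskip
The only probabilistic input is the following standard bound; compare \cite{BL}. We include the usual proof by polarization.

\begin{lemma}\label{lem:tail}
If $5a_n\le1$, then $P(\varepsilon_n>5a_n/\tau_1)\le4p_n^{-9/8}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:tail}:}
The moment generating function of $\chi^2_1-1$ is $e^{-h}(1-2h)^{-1/2}$, which is at most $e^{2h^2}$ for $|h|\le1/4$. Chernoff's bound with $h=\pm t/4$ gives $P(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$ for $0<t\le1$. For a fixed vector $u$, the variable $u^\top Eu$ is distributed as $(u^\top\Sigma_0u)(\chi_n^2/n-1)$. Taking $t=5a_n$, we get $|u^\top Eu|\le5a_n\,u^\top u/\tau_1$ except with probability at most $2p_n^{-25/8}$.

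Let $u$ and $v$ be half the sum and half the difference of the $i$th and $j$th coordinate vectors. Then $e_{ij}=u^\top Eu-v^\top Ev$ and $u^\top u+v^\top v=1$. A union bound over at most $2p_n^2$ vectors finishes the proof. $\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm:cons}:}
By Lemma~\ref{lem:tail}, $\varepsilon_n=O_p(a_n)$ and the stated sufficient condition implies \eqref{eq:dom}. As \eqref{eq:dom} says that $P(m_n=0)\to1$, it is enough to assume $m_n=O_p(p_n+q_n)$. The set $A$ has $p_n+2q_n+2m_n$ elements, and on it $\rho_{ij}\le\max(\varepsilon_n,\lambda_n\overline w_n/2)$. Hence
\[
\delta\le(p_n+2q_n+2m_n)^{1/2}\,(2\varepsilon_n+\lambda_n\overline w_n/2)=O_p(r_n).
\]
Since $r_n\to0$, we have $\tau_2\delta\le1/2$ with probability tending to one. On that event Lemma~\ref{lem:det} gives $\|\Delta\|_F\le2\tau_2^2\delta$. $\blacksquare$

\medskip
For the remaining results we write the second identity in \eqref{eq:id} as $D=\hS\Delta\Sigma_0$. Since $\phi_{\min}(\hT)\ge\tau_1-\|\Delta\|$, it gives
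\begin{equation}\label{eq:inv}
\|D\|\le\frac{\|\Delta\|}{\tau_1(\tau_1-\|\Delta\|)},\qquad
\|D\|_F\le\frac{\|\Delta\|_F}{\tau_1(\tau_1-\|\Delta\|)}\qquad\text{whenever }\|\Delta\|<\tau_1 .
\end{equation}

\noindent{\bf Proof of Theorem \ref{thm:spars}:}
By Theorem~\ref{thm:cons} and \eqref{eq:inv}, $\|D\|\le C\|\Delta\|$ with probability tending to one. On this event, \eqref{eq:kkt} and \eqref{eq:id} show that every pair with $\hat\theta_{ij}\ne0$ satisfies
\[
\rho_{ij}=|z_{ij}|\le|e_{ij}|+|D_{ij}|\le|e_{ij}|+C\|\Delta\| .
\]
On the event in \eqref{eq:dom2}, no pair in $T^c$ does so.

Under the conditions in the last sentence of the theorem, Lemma~\ref{lem:tail} gives $\max_{T^c}|e_{ij}|/\rho_{ij}\le10/(K\tau_1)<1$ with probability tending to one, while $\max_{T^c}\|\Delta\|/\rho_{ij}=o_p(1)$. This proves \eqref{eq:dom2}. $\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{prop:hub}:}
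Theorem~\ref{thm:cons} and \eqref{eq:inv} apply to $\widetilde\Theta_n$, so both $\|\widetilde\Theta_n-\Theta_0\|_F$ and $\|\widetilde\Theta_n^{-1}-\Sigma_0\|_F$ are $O_p(r_n)$. With probability tending to one, therefore, $|\tilde\theta_{ij}|\ge\tau_3/2$ on $T$ and $\varepsilon_n\le5a_n/\tau_1$. We work on this event. Each sum in \eqref{eq:hub} is at least $|\tilde\theta_{ij}|$, so $\overline w_n\le(2/\tau_3)^{\gamma_1+2\gamma_2}$ and $\lambda_n\overline w_n=O_p(a_n)$.

To bound $m_n$ we count the false edges of $\widetilde\Theta_n$, as is done for the lasso in \cite{BRT}. A pair counted by $m_n$ has finite weight, so $\tilde\theta_{ij}\ne0$. Conditions \eqref{eq:kkt} for $\widetilde\Theta_n$ then give $|(\widetilde\Theta_n^{-1}-\Sigma_0)_{ij}|\ge ca_n$, where $c=K/2-5/\tau_1>0$. Thus
\[
m_n\le\|\widetilde\Theta_n^{-1}-\Sigma_0\|_F^2/(ca_n)^2=O_p(p_n+q_n),
\]
and Theorem~\ref{thm:cons} applies to $\hT$. $\blacksquare$

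\begin{thebibliography}{99}

\bibitem{Bach} F.~Bach, Self-concordant analysis for logistic regression, Electronic Journal of Statistics 4 (2010) 384--414.

\bibitem{BL} P.~J. Bickel, E.~Levina, Regularized estimation of large covariance matrices, Annals of Statistics 36 (2008) 199--227.

\bibitem{BRT} P.~J. Bickel, Y.~Ritov, A.~B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Annals of Statistics 37 (2009) 1705--1732.

\bibitem{CXZ} R.~Chen, H.~Xu, H.~Z\"ahle, Distributional stability of sparse inverse covariance matrix estimators, arXiv:2407.05110 (2024).

\bibitem{FFW} J.~Fan, Y.~Feng, Y.~Wu, Network exploration via the adaptive LASSO and SCAD penalties, Annals of Applied Statistics 3 (2009) 521--541.

\bibitem{FHT} J.~Friedman, T.~Hastie, R.~Tibshirani, Sparse inverse covariance estimation with the graphical lasso, Biostatistics 9 (2008) 432--441.

\bibitem{JvdG} J.~Jankov\'a, S.~van de Geer, Inference in high-dimensional graphical models, arXiv:1801.08512 (2018).

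\bibitem{LF} C.~Lam, J.~Fan, Sparsistency and rates of convergence in large covariance matrix estimation, Annals of Statistics 37 (2009) 4254--4278.

\bibitem{LW} P.-L. Loh, M.~J. Wainwright, Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima, Journal of Machine Learning Research 16 (2015) 559--616.

\bibitem{LKA} Z.~Lyu, M.~Kolar, B.~Aragam, Fast and consistent structure learning in graphical models via approximate cross-validation, arXiv:2611.30822 (2026).

\bibitem{MKS} A.~McGillivray, A.~Khalili, D.~A. Stephens, Estimating sparse networks with hubs, arXiv:1904.09394 (2019).

\bibitem{Mei} N.~Meinshausen, A note on the Lasso for Gaussian graphical model selection, Statistics and Probability Letters 78 (2008) 880--884.

\bibitem{NRWY} S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright, B.~Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, Statistical Science 27 (2012) 538--557.

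\bibitem{Nes} Y.~Nesterov, Introductory Lectures on Convex Optimization, Kluwer, Boston, 2004.

\bibitem{RH} P.~Rigollet, J.-C. H\"utter, High-dimensional statistics, arXiv:2310.19244 (2023).

\bibitem{RBLZ} A.~J. Rothman, P.~J. Bickel, E.~Levina, J.~Zhu, Sparse permutation invariant covariance estimation, Electronic Journal of Statistics 2 (2008) 494--515.

\bibitem{SGJ} J.~A. Soloff, A.~Guntuboyina, M.~I. Jordan, Covariance estimation with nonnegative partial correlations, arXiv:2007.15252 (2020).

\bibitem{STLZ} Q.~Sun, K.~M. Tan, H.~Liu, T.~Zhang, Graphical nonconvex optimization for optimal estimation in Gaussian graphical models, arXiv:1706.01158 (2017).

\bibitem{TKC} Q.~Tran-Dinh, A.~Kyrillidis, V.~Cevher, Composite self-concordant minimization, Journal of Machine Learning Research 16 (2015) 371--416.

\bibitem{Wai} M.~J. Wainwright, High-Dimensional Statistics: A Non-Asymptotic Viewpoint, Cambridge University Press, 2019.

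\bibitem{WFS} D.~M. Witten, J.~H. Friedman, N.~Simon, New insights and faster computations for the graphical lasso, Journal of Computational and Graphical Statistics 20 (2011) 892--900.

\bibitem{YL} M.~Yuan, Y.~Lin, Model selection and estimation in the Gaussian graphical model, Biometrika 94 (2007) 19--35.

\end{thebibliography}

\end{document}
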